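# One Change of Basis: A Short Proof that AltLoRA Is Transformation Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) trains a product $BA$. An optimizer is called transformation invariant if the weights it produces do not depend on how this product is factored. Yu, Wang, Chen and Xue proved that their optimizer AltLoRA has this property, momentum included. Their proof follows two projection matrices and three product identities through every iteration. We give a proof of a few lines with no auxiliary lemma. Each momentum update is one pseudoinverse applied to a matrix that depends only on products, so the change of basis relating two initializations relates the two entire runs. The argument uses neither the alternating order nor the alignment of the momentum. Separately, we show that the convergence theorem in their appendix is false as stated, and we prove a corrected version.

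## 1 Introduction

LoRA [2] fine-tunes a weight matrix $W_{\rm pre}\in\mathbb R^{k\times d}$ through the parameterization $W=W_{\rm pre}+sBA$, where $B\in\mathbb R^{k\times r}$, $A\in\mathbb R^{r\times d}$ and $s>0$. Many pairs $(B,A)$ describe the same model, and common optimizers treat them differently. Yen et al. [3] introduced *transformation invariance* as the requirement that this should not happen.

Yu, Wang, Chen and Xue [1] proposed AltLoRA. It updates the two factors in turn, rescales their gradients, and realigns each momentum when the opposite factor moves. Their Theorem 4, restated as Theorem 6, says that AltLoRA is transformation invariant. We take this as their main theorem, since it is the one theorem in their theory section that is not marked informal.

Their proof starts from a lemma: equal products give equal projectors onto the column space of $B$ and the row space of $A$. It then proves by simultaneous induction that three products agree in the two runs, one for the weight and one for each momentum. At every half-step, the momentum and gradient terms are rewritten with projectors and the lemma is applied again.

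We compare the two factorizations only once, at initialization. Checking that an iteration commutes with a change of basis is a standard device, known for scaled gradient descent [4, 5] and used for other LoRA optimizers [3, 8, 9]. What we add is a regrouping of AltLoRA under which one identity handles gradient scaling and momentum alignment together. Table 1 compares the two proofs.

**Table 1: The two proofs of invariance.**

| | Proof in [1] | This paper |
|---|---|---|
| Auxiliary lemma | equality of projectors | none |
| Subspaces are compared | at every half-step | once |
| The induction preserves | three product identities | one fixed change of basis |
| Conclusion | equal products | an exact relation between all factors and momenta |
| Covers joint updates or unaligned momentum | no | yes |

The paper contains three results.

- We prove the invariance theorem with momentum and weight decay, for arbitrary losses and step sizes (Theorem 1).
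- We show that our condition on the initialization cannot be weakened (Proposition 1), and that neither alternation nor alignment is needed (Corollary 1).
- We refute the global convergence claim of [1, Theorem 7] and prove a replacement (Proposition 2 and Theorem 2). The invariance proof does not depend on this part.

We do not treat the infinite-width scaling statement of [1, Theorem 3].

## 2 Preliminary

Let $L$ be a differentiable loss and let $G=\nabla_WL$. The chain rule gives

$$\nabla_AL=sB^\top G,\qquad \nabla_BL=sGA^\top. \tag{1}$$

As in [1, Section 3.1], iteration $t$ updates $A$ and then $B$. The weights before these two half-steps are

$$W_t=W_{\rm pre}+sB_tA_t,\qquad W_{t+1/2}=W_{\rm pre}+sB_tA_{t+1},$$

and $G_t$, $G_{t+1/2}$ are the gradients there. The loss may change between half-steps, as it does with minibatches.

**Notation.** For factors of rank $r$, put $B^\dagger=(B^\top B)^{-1}B^\top$ and $A^\dagger=A^\top(AA^\top)^{-1}$. We write $\operatorname{col}(B)$ for the column space, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. A hat marks the quantities of a second run.

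## 3 Methodology

With momentum coefficient $\beta$, Algorithm 1 of [1] computes

$$
\begin{aligned}
M_t^A&=\beta\,(B_t^\top B_t)^{-1}B_t^\top B_{t-1}M_{t-1}^A+\tfrac{1-\beta}{s^2}\,(B_t^\top B_t)^{-1}\nabla_{A_t}L,\\
M_t^B&=\beta\,M_{t-1}^BA_tA_{t+1}^\top(A_{t+1}A_{t+1}^\top)^{-1}+\tfrac{1-\beta}{s^2}\,\nabla_{B_t}L\,(A_{t+1}A_{t+1}^\top)^{-1}.
\end{aligned}
$$

By (1), the two terms of the first line share the left factor $B_t^\dagger$, and those of the second share the right factor $A_{t+1}^\dagger$. With learning rate $\eta$ and weight decay $\gamma$, the whole method therefore reads as follows.

**Algorithm 1 (AltLoRA, regrouped).** For $t=0,1,2,\dots$:

$$M_t^A=B_t^\dagger\Big[\beta B_{t-1}M_{t-1}^A+\tfrac{1-\beta}{s}G_t\Big],\qquad A_{t+1}=(1-\eta\gamma)A_t-\eta M_t^A, \tag{2}$$

$$M_t^B=\Big[\beta M_{t-1}^BA_t+\tfrac{1-\beta}{s}G_{t+1/2}\Big]A_{t+1}^\dagger,\qquad B_{t+1}=(1-\eta\gamma)B_t-\eta M_t^B. \tag{3}$$

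The $k\times d$ matrices in brackets serve only the analysis and need not be stored. A run is defined for as long as the factors being inverted have rank $r$. The initial momenta enter only through the products $B_{-1}M_{-1}^A$ and $M_{-1}^BA_0$, which are normally zero.

**Least-squares meaning.** For any $S\in\mathbb R^{k\times d}$, Pythagoras' theorem gives

$$\|BM-S\|^2=\|B(M-B^\dagger S)\|^2+\|(I-BB^\dagger)S\|^2,$$

so $M=B^\dagger S$ is the unique minimizer. This identity and its transpose give Theorems 1 and 2 of [1]. They also explain the invariance: $M_t^A$ lists the coordinates of a best approximation in the basis $B_t$, and a new basis changes the coordinates without changing the approximation.

## 4 Theoretical Analysis

### 4.1 Transformation Invariance

**Definition 1.** Two runs are *equivalently initialized* if they use the same losses and hyperparameters, and

$$\hat B_0\hat A_0=B_0A_0,\qquad \hat B_{-1}\hat M_{-1}^A=B_{-1}M_{-1}^A,\qquad \hat M_{-1}^B\hat A_0=M_{-1}^BA_0 .$$

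The optimizer is *transformation invariant* if any two such runs, started from factors of rank $r$, have the same weights after every update.

For zero initial momenta, only the first equation is a condition. Definition 1 of [1] leaves the rank and momentum conventions implicit. Full rank is assumed in its Theorem 1 and used in its Lemma 1, and agreement of the momentum products is assumed in its induction.

**Theorem 1.** *AltLoRA is transformation invariant. More precisely, take two equivalently initialized runs whose initial factors have rank $r$. They are defined for the same half-steps, and there is one invertible matrix $R$ such that, throughout the runs ($t\ge0$),*

$$\hat B_t=B_tR,\qquad \hat M_t^B=M_t^BR,\qquad \hat A_t=R^{-1}A_t,\qquad \hat M_t^A=R^{-1}M_t^A. \tag{4}$$

*Hence $\hat W_t=W_t$ and $\hat W_{t+1/2}=W_{t+1/2}$. The rank condition on $A_0$ and $\hat A_0$ may be replaced by $\operatorname{col}(\hat B_0)=\operatorname{col}(B_0)$.*

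The reason is that $R$ cancels inside the brackets of (2) and (3). The full proof is in Appendix B.1. The last sentence of the theorem admits the start $A_0=0$, and its condition is exactly the right one.

**Proposition 1.** *Let $B_0$ and $\hat B_0$ have rank $r$, with $\hat B_0\hat A_0=B_0A_0$. Let the initial momenta be zero and $\eta(1-\beta)\ne0$. If $\hat W_{1/2}=W_{1/2}$ for every loss, then $\operatorname{col}(\hat B_0)=\operatorname{col}(B_0)$.*

In particular, equal products alone do not suffice: take $r=1$, $A_0=\hat A_0=0$, $B_0=e_1$ and $\hat B_0=e_2$.

The discussion in [1] attributes exact invariance to alternation and momentum alignment. Because $R$ does not depend on time, both can be removed.

**Corollary 1.** *With zero initial momenta, Theorem 1 remains true if the time indices on the right-hand sides of (2) and (3) are changed in any way that refers only to iterates already computed. In particular, it holds without momentum alignment, with simultaneous updates, or with both changes.*

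This also covers the reading of [1, Algorithm 1] in which the counter advances at every half-step and idle variables are carried forward. Like Theorem 4 of [1], these statements concern undamped inverses and first-order momentum.

### 4.2 Convergence Analysis

Appendix D.3 of [1] runs AltLoRA with $s=1$ and $\beta=\gamma=0$ on the loss

$$L=\frac12\Big\|\sum_{i=1}^PC_i(B^iA^i-X_\star)\Big\|^2 .$$

Here $C_i=D_iX$, where $X$ is a data matrix and $D_1,\dots,D_P$ are its distinct activation patterns $\operatorname{diag}([Xu\ge0])$. The assumptions made there amount to

$$(1-\delta)I\preceq C_i^\top C_i\preceq(1+\delta)I,\qquad \|C_i^\top C_j\|_2\le\frac{1+\delta}{P(P-1)}\quad(i\ne j). \tag{5}$$

Put $\kappa=1+\delta+1/P$, and let $L_t$ be the loss at time $t$. For $0<\eta\le1/\kappa$, and with no condition on the initialization, Theorem 7 of [1] asserts that

$$L_{t+1}\le(1-\eta_c)^2L_t,\qquad \eta_c=2P(1-\delta)(\eta-\kappa\eta^2/2).$$

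This assertion is false.

**Proposition 2.** *There is an instance of (5), together with an initialization, such that for all but countably many $\eta\in(0,1/\kappa]$ the factors keep full rank, $0<\eta_c<1$, and $L_t\ge0.36$ for all $t$.*

To state a replacement, let $C=[C_1\ \cdots\ C_P]$, and let $\mu$ and $\Lambda$ be the least and greatest eigenvalues of $C^\top C$. Assume $X_\star\ne0$, and let $\sigma$ be its least nonzero singular value. Write $G^i$ for the gradient with respect to the product $B^iA^i$, and define $g_t\ge0$ by

$$g_t^2=\sum_{i=1}^P\Big(\|B_t^i(B_t^i)^\dagger G_t^i\|^2+\|G_{t+1/2}^i(A_{t+1}^i)^\dagger A_{t+1}^i\|^2\Big).$$

**Theorem 2.** *Let $C\neq0$ be arbitrary, let $0<\eta<2/\Lambda$, and put $h=\eta(1-\eta\Lambda/2)$. The following hold for as long as the run is defined.*

*(a) From any initialization, the loss never increases and $\sum_tg_t^2\le L_0/h$.*

*(b) If $\mu>0$ and $\rho:=\sqrt{2\Lambda L_0}/(\mu\sigma)<1$, then*

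$$L_{t+1}\le\frac{L_t}{1+2h\mu(1-\rho)^2}.$$

*No threshold for $\rho$ larger than $1$ guarantees $L_t\to0$.*

Under (5), the off-diagonal block part of $C^\top C$ has norm at most $(1+\delta)/P$. Hence $\Lambda\le(1+\delta)(1+1/P)<2\kappa$, and part (a) applies to every positive step size allowed in [1].

The hypothesis $\mu>0$ in part (b) is a real restriction. It fails for the complete list of activation patterns, because for generic $u$ the patterns of $u$, $-u$ and $0$ give linearly dependent matrices $C_i$. Part (b) therefore applies to linear layers and to selections of patterns for which $C$ has full column rank.

## 5 Conclusion

Once its gradient and momentum terms share a pseudoinverse, AltLoRA is seen to commute with every change of basis of $\mathbb R^r$. This proves transformation invariance and shows that the property comes from the gradient scaling. Linear convergence to zero loss is a separate matter and requires a condition on the initialization.

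## Appendix A: Related Work

**Scaled Gradient Descent.** The Gram-matrix preconditioners come from an invariant metric on pairs of factors [6]. They were analyzed for matrix estimation in [4] and brought to LoRA in [7]. The fact that scaled gradient descent commutes with invertible changes of basis is stated explicitly in [5, Section 3]. That observation, made for a method without momentum, is the closest ancestor of our proof.

**Invariant LoRA Optimizers.** LoRA-RITE [3] formulates invariance through a change of basis and achieves it using polar decompositions. Li et al. [8] study the equivariance groups of several optimizers. They obtain the full group $\mathrm{GL}_r$ for undamped scaled gradient descent and for LoRA-RITE. Cesista et al. [9] prove equivariance for LoRA-Muon and describe how its first moments transform. For AltLoRA, we know of no earlier proof other than the one in [1].

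**Aligned Momentum.** LoFT [10] uses the same first-moment alignment as AltLoRA. It expands the momentum in weight space as a sum of successively projected gradients, which is a close relative of (2) and (3).

**Convergence.** The proof of [1, Theorem 7] takes a gradient lower bound from [11]. The current version of [11] assumes a start near the target and proves local linear convergence. Theorem 2(b) is a result of that kind and follows the same plan, a descent inequality followed by a gradient lower bound. The quadratic bound on the normal component of the error is an idea from [12], and we reprove it below.

## Appendix B: Proofs for Section 4

### B.1 Proofs for Section 4.1

**Proof of Theorem 1.** Since $A_0$ and $\hat A_0$ have rank $r$,

$$\operatorname{col}(B_0)=\operatorname{col}(B_0A_0)=\operatorname{col}(\hat B_0\hat A_0)=\operatorname{col}(\hat B_0).$$

This is the only use of their rank. The columns of $B_0$ and of $\hat B_0$ are thus two bases of one space, so $\hat B_0=B_0R$ with $R$ invertible. Cancelling $B_0$ in $B_0A_0=B_0R\hat A_0$ gives $\hat A_0=R^{-1}A_0$.

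Multiplication by $R$ or $R^{-1}$ preserves rank. For factors of rank $r$,

$$(BR)^\dagger=(R^\top B^\top BR)^{-1}R^\top B^\top=R^{-1}B^\dagger,\qquad\text{and by transposition}\quad (R^{-1}A)^\dagger=A^\dagger R. \tag{6}$$

Suppose (4) holds for everything computed so far. The bracket in (2) is determined by $B_{t-1}M_{t-1}^A$ and $B_tA_t$. The bracket in (3) is determined by $M_{t-1}^BA_t$ and $B_tA_{t+1}$. The two momentum products at $t=0$ agree by hypothesis, and in every other product $R$ cancels against $R^{-1}$. So the next bracket is the same in both runs.

By (6), the next momentum exists in both runs or in neither, and it satisfies (4). The next factor is a linear combination of this momentum and the old factor, so it satisfies (4) too. $\square$

The same proof applies to time-dependent hyperparameters, and to a network with several adapted layers, using one $R$ per layer.

**Proof of Proposition 1.** By (2),

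$$\hat W_{1/2}-W_{1/2}=\eta(1-\beta)\,(B_0B_0^\dagger-\hat B_0\hat B_0^\dagger)\,G_0 .$$

A linear loss makes $G_0$ arbitrary. Hence $B_0B_0^\dagger=\hat B_0\hat B_0^\dagger$, and the ranges of these matrices are the two column spaces. $\square$

**Proof of Corollary 1.** The cancellation of $R$ against $R^{-1}$ and identity (6) hold whatever the time indices are, so the proof of Theorem 1 is unchanged.

Since $B^\dagger B=AA^\dagger=I_r$, dropping alignment means replacing the factor in each momentum product by the factor whose pseudoinverse stands outside the bracket. Updating simultaneously means replacing $A_t$, $G_{t+1/2}$ and $A_{t+1}^\dagger$ in (3) by $A_{t-1}$, $G_t$ and $A_t^\dagger$. Both are changes of time indices. $\square$

### B.2 Proofs for Section 4.2

**Proof of Proposition 2.** Take

$$X=\frac1{10}\begin{pmatrix}I_2\\-I_2\end{pmatrix},\qquad r=1,\qquad X_\star=e_1e_1^\top\in\mathbb R^{2\times2},\qquad B_0^i=e_2,\qquad A_0^i=e_2^\top .$$

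Each coordinate of $u$ is positive, negative or zero, so there are $P=9$ patterns. Every $C_i^\top C_j$ is diagonal, with diagonal entries in $\{0,\,0.01,\,0.02\}$, and these entries are nonzero when $i=j$. Since $0.02<1.99/72$, condition (5) holds with $\delta=0.99$. For $0<\eta\le1/\kappa$ we have $0<\eta_c\le0.18\,\eta<1$.

Suppose $B^i=b_ie_2$ and $A^i=a_ie_2^\top$, with all $a_ib_i\ne0$. Then every $G^i$ is diagonal, so either half-step preserves the directions $e_2$ and $e_2^\top$. It multiplies the vector $(a_ib_i)_i$ by $I-\eta K$, where $K_{ij}=(C_i^\top C_j)_{22}$.

Each coordinate of $(I-\eta K)^m\mathbf 1$ is a polynomial in $\eta$ that equals $1$ at $\eta=0$. So for all but countably many $\eta$, no coordinate ever vanishes and the factors keep full rank.

The first column of every $B^iA^i$ stays zero. The first column of the residual is therefore always $-\sum_iC_ie_1=(-0.6,\,0,\,0.6,\,0)^\top$, which gives $L_t\ge0.36$. $\square$

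The same instance refutes [1, Lemma 6], which bounds the squared projected gradient below by a fixed multiple of the loss. As all $a_i\to0$ with $b_i=1$, the projected gradient tends to zero while the loss stays at least $0.36$.

**Proof of Theorem 2.** Stack the errors $E^i=B^iA^i-X_\star$ vertically into $E$, and put $H=C^\top C$. Then $L=\frac12\|CE\|^2$, and the stacked gradient is $G=HE$. Fix $t$ and define two commuting orthogonal projections on stacked matrices:

$$(\mathcal PY)^i=B_t^i(B_t^i)^\dagger Y^i,\qquad (\mathcal QY)^i=Y^i(A_{t+1}^i)^\dagger A_{t+1}^i .$$

By (2) and (3), $E_{t+1/2}=E_t-\eta\mathcal PG_t$ and $E_{t+1}=E_{t+1/2}-\eta\mathcal QG_{t+1/2}$.

*Part (a).* If $D$ is an orthogonal projection of $G$, then

$$L(E-\eta D)=L(E)-\eta\|D\|^2+\tfrac{\eta^2}{2}\|CD\|^2\le L(E)-h\|D\|^2 .$$

So neither half-step increases the loss, and

$$L_t-L_{t+1}\ge hg_t^2. \tag{7}$$

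Summing over $t$ proves (a).

*Part (b).* Let $E$ and $G$ now denote the values at time $t+\frac12$, and put $f=\|CE\|$. Then $\|E\|\le f/\sqrt\mu$, $\|G\|\le\sqrt\Lambda f$ and $2L_{t+1}\le f^2\le 2L_0$.

We have $\mathcal PG=(I-\eta\mathcal PH\mathcal P)\mathcal PG_t$. Since $\eta\Lambda<2$, this gives $\|\mathcal PG\|\le\|\mathcal PG_t\|$. The orthogonal projection $\mathcal N=(I-\mathcal P)(I-\mathcal Q)$ therefore satisfies

$$\|(I-\mathcal N)G\|^2=\|\mathcal PG\|^2+\|(I-\mathcal P)\mathcal QG\|^2\le g_t^2 .$$

In block $i$, put $\Pi=I-B_t^i(B_t^i)^\dagger$ and $\Pi'=I-(A_{t+1}^i)^\dagger A_{t+1}^i$. Then $\Pi E^i=-\Pi X_\star$ and $E^i\Pi'=-X_\star\Pi'$. The Moore–Penrose inverse $X_\star^+$ satisfies $X_\star=X_\star X_\star^+X_\star$ and $\|X_\star^+\|_2=1/\sigma$. Hence

$$(\mathcal NE)^i=-\Pi X_\star\Pi'=-\Pi E^iX_\star^+E^i\Pi',\qquad\text{so}\qquad \|\mathcal NE\|\le\sum_i\frac{\|E^i\|^2}{\sigma}\le\frac{f^2}{\mu\sigma}.$$

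Combining the two bounds,

$$f^2=\langle G,E\rangle=\langle(I-\mathcal N)G,E\rangle+\langle G,\mathcal NE\rangle\le\frac{g_tf}{\sqrt\mu}+\rho f^2 .$$

Thus $g_t^2\ge\mu(1-\rho)^2f^2\ge2\mu(1-\rho)^2L_{t+1}$, and (7) gives (b).

*Sharpness.* Take $P=1$, $C=I_2$, $X_\star=e_1e_1^\top$, $B_0=e_2$, $A_0=\varepsilon e_2^\top$ with $\varepsilon>0$, and $\eta=\frac12$. Then $\rho=\sqrt{1+\varepsilon^2}$ is arbitrarily close to $1$. The products are $B_tA_t=4^{-t}\varepsilon\,e_2e_2^\top$, so $L_t\ge\frac12$ for all $t$. $\square$
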